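\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{D}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\N}{\mathbb N}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Red}{\operatorname{Red}}
\title{Predicting Binned Renewal Processes: A Cube-Root Minimax Rate
and Hardness from Noisy Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
A stationary renewal process is observed only through the unit time bins
that contain an event. For integer gaps, the minimax Kullback--Leibler risk
of predicting the next bin from $n$ bins has order $n^{-1/2}$, and this
order is attainable in polynomial time. We study real-valued gaps. Over
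all finite-mean gap laws on $(0,\infty)$, the minimax risk has order
$n^{-1/3}$ and the minimax expected redundancy has order $n^{2/3}$.
If learning parity with constant noise is hard for polynomial-size circuits,
then no polynomial-time predictor has worst-case risk $O(n^{-\varepsilon})$
for any $\varepsilon>0$, even when all gaps lie in $[1,4]$. Under
subexponential hardness, the best polynomial-time rate lies between two
powers of $1/\log n$. The gaps remain independent throughout, and binning
is the only distortion of the data.
\end{abstract}

\section{Problem and contribution}
Fix a law $\mu$ on $(0,\infty)$ with finite mean $m$. Take independent
variables $T_0,T_1,\ldots$, where $T_i\sim\mu$ for $i\ge1$ and $T_0$ has
the equilibrium density $\mu((z,\infty))/m$ on $z\ge0$. Events occur at the
times $S_k=T_0+\cdots+T_k$, and the observer records
\[
 X_t=\ind\{S_k\in[t-1,t)\text{ for some }k\},\qquad t\ge1 .
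\]
Let $\B$ be the class of these stationary binary processes. Write $\B_q$
for the subclass with $\mu$ supported on $q^{-1}\N$, and $\B_{[1,4]}$ for
the subclass with $\mu$ supported on $[1,4]$. The risk of a predictor $f_n$ is
\[
 {\cal L}_n(P,f_n)=\E_P\KL\bigl(P(X_{n+1}\in\cdot\mid X_1^n)
                    \,\|\,f_n(\cdot\mid X_1^n)\bigr),
\]
measured in nats. The comparator knows $\mu$, but it sees only the same
$n$ bits as the predictor. For a class $\cal C$, put
\[
 \Risk_n({\cal C})=\inf_{f_n}\sup_{P\in\cal C}{\cal L}_n(P,f_n),\qquad
 \Red_n({\cal C})=\inf_Q\sup_{P\in\cal C}\KL(P_{X_1^n}\|Q).
\]

The class $\B_1$ is the usual binary renewal class. Csisz\'ar and Shields
\cite{cs96} showed that $\Red_n(\B_1)\asymp\sqrt n$. Han, Jiang, and Wu
\cite{hjw24} showed that $\Risk_n(\B_1)\asymp n^{-1/2}$, and Chen and Ma
\cite{cm26} attained this rate in polynomial time. These results allow any
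finite-mean gap law, provided that the gaps are exact multiples of the
recording interval. The motivating example in \cite{hjw24} is a daily
record of traffic accidents. In such a record the day is a unit of
measurement, and the gaps need not be multiples of it. We determine what
happens when this proviso is removed.

\begin{theorem}[Minimax rates]\label{thm:rate}
For all sufficiently large $n$, up to absolute constant factors,
\[
 \Risk_n(\B)\asymp n^{-1/3},\qquad \Red_n(\B)\asymp n^{2/3}.
\]
Moreover, $\Risk_n(\B_q)\asymp\sqrt{q/n}$ uniformly over integers
$1\le q\le n^{1/3}$.
\end{theorem}

The computational statement uses the decision version of learning parity
with noise (LPN) \cite{bfkl93}. Fix a rational $\eta\in(0,1/2)$. A sample
with secret $s\in\F_2^d$ is a pair $(a,\langle a,s\rangle+e)$, where $a$
is uniform on $\F_2^d$ and $e$ is an independent Bernoulli$(\eta)$ bit.
A null sample is uniform on $\F_2^d\times\F_2$. The advantage of a
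randomized circuit is the absolute difference between its acceptance
probabilities on independent samples with one uniform secret and on
independent null samples. We use two standard assumptions.
\begin{description}
\item[Polynomial LPN.] Every circuit family of size $d^{O(1)}$ has
 advantage $d^{-\omega(1)}$.
\item[Subexponential LPN.] For some $\gamma\in(0,1)$, the same holds for
 every family of size at most $2^{d^\gamma}$.
\end{description}
For comparison, the algorithm of \cite{bkw03} takes time $2^{O(d/\log d)}$.
An efficient predictor outputs a rational probability. It may be
randomized, in which case its risk is also averaged over its coins.

\begin{theorem}[Polynomial-time rates]\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(a)] Under polynomial LPN, every polynomial-time predictor satisfies,
for each $\varepsilon>0$ and all sufficiently large $n$,
\[
 \sup_{P\in\B_{[1,4]}}{\cal L}_n(P,f_n)\ge n^{-\varepsilon}.
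\]
\item[(b)] Under subexponential LPN, the right side can be replaced by
$(\log n)^{-57/\gamma}$.
\item[(c)] Unconditionally, some polynomial-time predictor has risk
$O(\log\log n/\log n)$ on all of $\B$.
\end{enumerate}
\end{theorem}

Thus $O(\delta^{-3})$ observations suffice for risk $\delta$, while under
subexponential LPN a polynomial-time predictor needs
$\exp(\delta^{-\Omega(1)})$ observations.

Both theorems come from the position of an event inside its bin, which we
call its \emph{phase}. The phase is hidden and is passed from one gap to
the next. A run of gaps of length $2-1/q$ acts as a vernier scale and
measures it to precision $1/q$. Fine details of $\mu$ therefore affect the
predictions, which gives the statistical lower bound. The matching code
rounds the gaps without bias to a square-root grid and then transmits the
accumulated error. For the hardness result we let the fine part of the
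phase drift slowly in one direction. Each full turn reveals, in effect,
one noisy parity of a secret stored in $\mu$.

\section{From codes to predictors}
We first adapt the reduction of \cite[Propositions 1 and 2]{hjw24}. The
only additional point is that the waiting time $T_0$ is now continuous.
Extend the event process to a stationary process on the whole line. The
gaps $T_1,T_2,\ldots$ are independent of $T_0$ and of all events before
time zero. Put $h_t=H(X_{t+1}\mid X_1^t)$. This sequence decreases to the
entropy rate $h=h(P)$.

\begin{lemma}[Memory bound]\label{lem:memory}
For $P\in\B$ and $N\ge1$,
\[
 N(h_{N-1}-h)\le H(X_1^N)-Nh\le\Lambda_N:=\log\bigl(2(N+1)^2\bigr).
\]
\end{lemma}
\begin{proof}
The first inequality follows from the monotonicity of $h_t$. Write
$T=(T_i)_{i\ge1}$. Data processing and the independence of $T_0$ and $T$ give
\[
 H(X_1^N)-Nh=I(X_{-\infty}^0;X_1^N)\le I(T_0;X_1^N)
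 \le I(T_0;X_1^N\mid T)\le H(X_1^N\mid T).
\]
Fix $T$ and let $A=\{0,T_1,T_1+T_2,\ldots\}$. When $T_0=z$, we have $X_t=0$
exactly if $[t-1-z,t-z)$ lies in one component of $\mathbb R\setminus A$.
For $t\le N$, the candidates are $(-\infty,0)$ and at most $N$ components of
length at least one that begin in $[0,N)$. Each bin and each candidate
determine an interval of values of $z$. These intervals have at most
$2N(N+1)$ endpoints, and the word $X_1^N$ is constant between consecutive
endpoints. Since $T_0$ has a density, at most $2N(N+1)+1$ words have
positive conditional probability.
\end{proof}

\begin{lemma}[Suffix averaging]\label{lem:reduction}
Let $N=n+1$, let $Q$ be a law on $\{0,1\}^N$, and define
\[
 f_n(\cdot\mid x_1^n)=\frac1N\sum_{t=0}^n
       Q(X_{t+1}\in\cdot\mid X_1^t=x_{n-t+1}^n),
\]
taking undefined conditionals to be uniform. For every $P\in\B$,
\[
 {\cal L}_n(P,f_n)\le\frac{\KL(P_{X_1^N}\|Q)+\Lambda_N}{N}.
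\]
\end{lemma}
\begin{proof}
Jensen's inequality and stationarity bound $\E[-\log f_n(X_N\mid X_1^n)]$
by $N^{-1}\E[-\log Q(X_1^N)]$. Subtract $h_n\ge h$ and apply
Lemma~\ref{lem:memory}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(c)]
We use Markov approximation, as in \cite{sklv18} and \cite[Theorem 2]{hjw24}.
Let $Q$ be uniform on the first $k$ bits and then apply the add-one rule
separately after each context of length $k$. On a binary string of length
$r$, that rule assigns at least $1/(r+1)$ times the probability assigned by
any Bernoulli law. Consequently
\[
 \KL(P_{X_1^N}\|Q)\le k\log2+N(h_k-h)+2^k\log(N+1).
\]
Here $h_k-h\le\Lambda_{k+1}/(k+1)$. Take
$k=\lfloor\frac12\log_2N\rfloor$ in Lemma~\ref{lem:reduction}.
\end{proof}

We also record the lattice description of $P\in\B_q$. The sites
$\lfloor qS_k\rfloor$ form a stationary renewal process on $\mathbb Z$ with
gaps $qT_i$. A given site is occupied with probability $1/(qm)$. Given that
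it is occupied, the gaps on both sides are independent copies of $qT_1$.
Site $y$ lies in bin $\lfloor y/q\rfloor+1$ and has phase $y\bmod q$.
In particular $X_1^N$ is a function of a lattice renewal word of length
$qN$. Data processing and the bound of \cite{cs96} give
\begin{equation}
 \Red_N(\B_q)\le\Red_{qN}(\B_1)=O(\sqrt{qN}).            \label{eq:lattice}
\end{equation}

\section{Renewal types on a square-root grid}
This section proves the coding bound for arbitrary real gaps. We round the
gaps, encode the rounded process by its type, and then correct the result
one block at a time.

\begin{proposition}\label{prop:code}
$\Red_N(\B)=O(N^{2/3})$.
\end{proposition}

\subsection{Unbiased rounding}
Put $L=\lceil N^{1/3}\rceil$ and
\[
 \Gamma=\{i^2/L^3:0\le i\le L^2\}\cup\{L+i/L:i\ge1\}.
\]
For $i\ge1$, round $T_i$ at random to one of its two neighbours
$\widehat T_i\in\Gamma$, independently over $i$, so that
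$\E[\widehat T_i\mid T_i]=T_i$. Then
\begin{equation}
 |\widehat T_i-T_i|\le 2/L,\qquad
 \operatorname{Var}(\widehat T_i\mid T_i)\le3T_i/L^3.      \label{eq:round}
\end{equation}
Indeed, all spacings are at most $2/L$, and the variance at a point $x$
between neighbours $g,g'$ is $(x-g)(g'-x)$. This is at most $x/L^3$ if
$g=0$. It is at most $(2j+1)^2/(4L^6)\le3x/L^3$ if $g=j^2/L^3$ with
$1\le j<L^2$, and at most $1/(4L^2)\le x/L^3$ if $g\ge L$.
The variance thus accumulates in proportion to elapsed time, however many
events occur. Define
\[
 \widehat S_k=\sum_{i=1}^k\widehat T_i,\qquad
 \Delta_k=\sum_{i=1}^k(T_i-\widehat T_i),\qquad
 V=\{\widehat S_k:k\ge0\}\cap[0,3N],
\]
so that $S_k=T_0+\widehat S_k+\Delta_k$.

\begin{lemma}[Type bound]\label{lem:types}
There is a law $Q_V$, not depending on $\mu$, with $\KL(P_V\|Q_V)=O(L^2)$.
\end{lemma}
\begin{proof}
Gaps rounded to zero do not affect the set $V$. The other rounded gaps are
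independent with a common law $\widehat\mu$ on $\Gamma\setminus\{0\}$.
If a possible value $v$ of $V$ has $c_g$ gaps of length $g$, then
\[
 P_V(v)=\widehat\mu\Bigl(\bigl(3N-\textstyle\sum_g gc_g,\infty\bigr)\Bigr)
        \displaystyle\prod_g\widehat\mu(g)^{c_g}.
\]
This depends only on the type $(c_g)$. Let $\cal T$ be the set of types.
As in the lattice case \cite{cs96,cm26}, let $Q_V$ choose a uniform type
and then a uniform set of that type. Then $P_V\le|{\cal T}|Q_V$.
Every type has $\sum_ggc_g\le3N$, so
\[
 |{\cal T}|\le e^{3N/L}\prod_{g\in\Gamma\setminus\{0\}}(1-e^{-g/L})^{-1}.
\]
The function $\psi(x)=-\log(1-e^{-x})$ is decreasing. Comparing sums with
integrals gives
\[
 \log|{\cal T}|\le3L^2+L^2\int_0^\infty\bigl(\psi(y^2)+\psi(y)\bigr)\,dy,
\]
and the integral is finite.
\end{proof}

\subsection{Correcting the rounded process}
Let $U$ be uniform on $[0,1)$ and independent of everything above. By
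stationarity, we may realize $X_1^N$ by binning the shifted set
$\Pi=\{S_k-U:k\ge0\}$. We use this realization for the rest of the section.

\begin{lemma}[Correction code]\label{lem:correct}
The word $X_1^N$ can be recovered from $V$ and a binary message of expected
length $O(L^2)$. The decoder does not depend on $\mu$, and for each value
of $V$ its set of messages is prefix-free.
\end{lemma}
\begin{proof}
A two-bit flag distinguishes three cases. If $X_1^N=0^N$, nothing more is
sent. Otherwise, if $\widehat S_k>3N$ for some $k$ with $S_k\le N+1$, the
word is sent verbatim. In that case $|\Delta_k|\ge N$ at the last index
with $S_k\le N+1$. Conditioning on $T_0,T_1,\ldots$ and using
\eqref{eq:round} and Chebyshev's inequality bounds the probability of this
case by $6/N^2$. It remains to describe the third case.

\emph{Offsets.} Divide the bins into at most $L^2$ blocks. Block $b$
consists of the bins $t\le N$ with $(b-1)L<t\le bL$. Put
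$I_b=[(b-1)L-1,bL+2]$. Let ${\cal K}_b$ consist of the indices $k$ with
$S_k\in I_b$, the first index with $S_k$ above $I_b$, and the last index
with $S_k$ below $I_b$, if there is one. Define
\begin{gather*}
 o_b=\max_{k,k'\in{\cal K}_b}|\Delta_k-\Delta_{k'}|,\qquad
 r_b=\lceil Lo_b\rceil+1,\\
 k_b=\min\{k:S_k\ge(b-1)L\},\qquad
 a_b=\lfloor L(T_0-U+\Delta_{k_b})\rfloor .
\end{gather*}
Condition on $T_0,T_1,\ldots$. The gaps with both ends in $I_b$ have total
length at most $4L$, so their rounding errors have total variance at most
$12/L^2$. By Doob's $L^2$ inequality, they contribute at most $14/L$ to the
expectation of $o_b$. Each of the two outer indices adds at most $2/L$.
Hence $\E r_b\le20$.

Both $k_b$ and $k_{b+1}$ belong to ${\cal K}_b$, so $|a_{b+1}-a_b|\le r_b$.
Since the word is nonzero, $-L\le a_1<LN$. Send $a_1$ in $O(\log(N+1))$
bits. For each $b$, send $r_b$ in unary and $a_{b+1}-a_b$ in $2r_b$ bits.
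The decoder then knows $\delta=r_b/L$ and $V_b=V+a_b/L$, and
\begin{equation}
 |(S_k-U)-(\widehat S_k+a_b/L)|\le\delta\qquad(k\in{\cal K}_b).
                                                          \label{eq:match}
\end{equation}

\emph{Doubtful bins.} If $\delta>1/8$, send the whole block, using at most
$L<8r_b$ bits. If $\delta\le1/8$, the following two statements hold.
\begin{enumerate}
\item[(i)] Each point of $\Pi$ in a bin of block $b$ is within $\delta$ of $V_b$.
\item[(ii)] Each point of $V_b$ in $[(b-1)L-\delta,bL+\delta]$ is within
 $\delta$ of $\Pi$.
\end{enumerate}
For (i), use \eqref{eq:match} and the fact that $\widehat S_k\le3N$ for
these points. For (ii), apply \eqref{eq:match} to the outer indices of
${\cal K}_b$. Since $\widehat S_k$ is nondecreasing, every index outside
${\cal K}_b$ gives a point of $V_b$ below $(b-1)L-1+\delta$ or above
$bL+1-\delta$, if it gives one at all. Thus \eqref{eq:match} covers all the
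points in (ii).

If $V_b$ meets $(t-1+\delta,t-\delta)$, then $X_t=1$ by (ii). If $V_b$
misses $[t-1-\delta,t+\delta]$, then $X_t=0$ by (i). Call the other bins
doubtful. The decoder can identify them, and we send one bit for each.

Call an event $S_k$ exposed if it is an endpoint of a component of
$\mathbb R\setminus\{S_0,S_1,\ldots\}$ of length at least $1/2$. There are
at most $4L+14\le18L$ exposed events in $I_b$. For a doubtful bin $t$,
statements (i) and (ii) show that $\Pi$ misses $(t-1+2\delta,t-2\delta)$
and meets $[t-1-2\delta,t+2\delta]$. So some exposed $S_k\in I_b$ has
$S_k-U$ within $2\delta$ of $t-1$ or $t$.

Condition now on everything except $U$. This fixes $\delta$ and the exposed
events. For each of them, $S_k-U$ is within $2\delta$ of an integer with
probability $4\delta$, and it then accounts for at most two bins. The
conditional expected number of doubtful bins is at most
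$144L\delta=144r_b$. Each block therefore costs $O(1)$ bits in expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:code}]
Let $\Psi(x\mid v)$ be the sum of $2^{-\text{length}}$ over the messages
that decode to $x$ when $V=v$. By Kraft's inequality, we can increase
$\Psi$ to a probability kernel. Put $Q(x)=\sum_vQ_V(v)\Psi(x\mid v)$.
Data processing and the chain rule give
\[
 \KL(P_{X_1^N}\|Q)\le\KL(P_V\|Q_V)+\E[-\log\Psi(X_1^N\mid V)]=O(L^2).\qedhere
\]
\end{proof}

\section{A vernier lower bound}
We work on the lattice of sites for $\B_q$. The \emph{observed length} of a
gap is the difference between the bin numbers of its endpoints. Call a
lattice gap of length $2q-1$ \emph{short}. It acts as follows:
\begin{equation}
 \begin{array}{ll}
 \text{from phase }\varphi\ge1:&\text{observed length }2,\
                                 \text{new phase }\varphi-1;\\
 \text{from phase }0:&\text{observed length }1,\ \text{new phase }q-1.
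 \end{array}                                             \label{eq:vernier}
\end{equation}
Among $q$ consecutive short gaps, one has observed length $1$. Its position
reveals every phase in the run.

\begin{proposition}\label{prop:lower}
If $8\le q\le n^{1/3}$, then $\Risk_n(\B_q)\ge2^{-14}/K$, where
$K=\lceil2\sqrt{n/q}\,\rceil$.
\end{proposition}
\begin{proof}
The hypotheses give $2q\le K\le n/7$. For $\theta\in\{0,1\}^{qK}$, let
$P_\theta$ have lattice gaps equal to $2q-1$ with probability $1-1/q$, and
equal to each of the \emph{long} values
\[
 qK+2i+\theta_i,\qquad0\le i<qK,
\]
with probability $1/(q^2K)$. Thus the integers in $[qK,3qK)$ are split into
pairs, and $\theta$ selects one member of each pair. The lattice mean
$m_\theta$ is at most $2q+3K\le4K$. Long gaps have observed length at least
$K$, so the observer can tell them from short gaps. No bin contains two events.

\emph{A likely family of histories.} Let $F$ be the event that, for some
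integers $2\le\varphi<q/2$ and $0\le v<q/2$, the following hold.
\begin{enumerate}
\item The site $q(n-1)+\varphi$, which lies in bin $n$, is occupied.
\item Reading backwards from it, one meets $v$ short gaps, a long gap
 $Z\ge qK+q$, and $q$ more short gaps.
\item No earlier gap ending at a nonnegative site has its length in the
 pair containing $Z-\varphi$.
\end{enumerate}
The gaps in item~2 span less than $5qK$ sites, so they lie in the observed
window. Also $Z-\varphi\in[qK,3qK)$, and its pair differs from that of $Z$.
At most $2n/K$ long gaps end in the window. Read backwards, the earlier
long gaps are independent, and each falls in a specified pair with
probability $1/(qK)$. Item~3 therefore fails with conditional probability
at most $2n/(qK^2)\le1/2$. Different choices of $(\varphi,v)$ give disjoint
events, and $(1-1/q)^{3q/2}\ge1/8$. Hence
\begin{equation}
 P_\theta(F)\ge\frac q4\cdot\frac q2\cdot\frac1{4K}\cdot\frac18
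               \cdot\frac1{2q}\cdot\frac12=\frac q{2^{10}K}.  \label{eq:F}
\end{equation}

\emph{The conditional probability.} Let $\cal G$ be the set of words
$x\in\{0,1\}^n$ with $P_\theta(X_1^n=x,F)>0$ for some $\theta$. Such a word
determines $v$, and its last $v$ gaps have observed length $2$.
By \eqref{eq:vernier}, it also determines the site $y$ at which the last
long gap begins, under every $P_\theta$ that gives it positive probability. Put
\[
 g(x)=q(n-1)-v(2q-1)-y .
\]
If the last long gap has length $Z$, the event in bin $n$ has phase
$Z-g(x)$. In particular $g(x)=Z-\varphi$ on $F$. Let $\theta^x$ be $\theta$
with the coordinate of the pair containing $g(x)$ flipped.

The part of $x$ after site $y$ says exactly that
$g(x)\le Z\le g(x)+q-1-v$ and that $v$ short gaps follow. By the renewal
property at $y$, the conditional law of $Z$ given $x$ is uniform on the
long values selected by $\theta$ in this range. Moreover, $X_{n+1}=1$
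exactly when $Z=g(x)$ and the next gap is short. So $P_\theta(1\mid x)$ is
at least $(1-1/q)/q\ge1/(2q)$ if $\theta$ selects $g(x)$, and is zero otherwise.

Write $\ell_\theta(x)=\KL(P_\theta(\cdot\mid x)\|f_n(\cdot\mid x))$.
Divergence dominates $\sum(\sqrt P-\sqrt Q)^2$, and
$a+(\sqrt p-\sqrt a)^2\ge p/2$ for $a,p\ge0$. Therefore
\begin{equation}
 \ell_\theta(x)+\ell_{\theta^x}(x)\ge\frac1{4q}            \label{eq:two}
\end{equation}
whenever both laws give $x$ positive probability.

\emph{Comparing the two laws.} Consider a configuration of occupied sites,
from the last negative one to one in bin $n$. Its probability is
$1/m_\theta$ times the product of its gap probabilities. On
$F\cap\{X_1^n=x\}$, no gap belongs to the flipped pair. Since
$m_{\theta^x}\le2m_\theta$, we get
\[
 \min\{P_\theta(x),P_{\theta^x}(x)\}\ge\tfrac12P_\theta(X_1^n=x,F).
\]
Draw $\theta$ uniformly. For each $x$, pair $\theta$ with $\theta^x$, as in
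Assouad's method. Equations \eqref{eq:F} and \eqref{eq:two} give
\[
 \E_\theta{\cal L}_n(P_\theta,f_n)
 \ge\frac1{8q}\E_\theta\sum_{x\in\cal G}\min\{P_\theta(x),P_{\theta^x}(x)\}
 \ge\frac{\E_\theta P_\theta(F)}{16q}\ge\frac1{2^{14}K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The upper bounds follow from Proposition~\ref{prop:code},
\eqref{eq:lattice}, and Lemma~\ref{lem:reduction}.
Proposition~\ref{prop:lower} gives the lower bound for $\B_q$ when $q\ge8$.
For $q<8$, use $\B_1\subset\B_q$ and the bound
$\Risk_n(\B_1)\ge cn^{-1/2}$ of \cite[Theorem 4]{hjw24}. Taking
$q=\lfloor n^{1/3}\rfloor$ gives the risk lower bound for $\B$. Finally,
Lemma~\ref{lem:reduction} gives
$\Red_n(\B)\ge n\Risk_{n-1}(\B)-\Lambda_n$.
\end{proof}

\section{Noisy parities in the phase}
We construct a stationary sequence of digits that depends on a secret
$s\in\F_2^d$. We show that it can be simulated from LPN samples, and that
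its entropy is smaller than that of a null sequence. We then write the
digits into a renewal process with gaps in $[1,4]$. Throughout this section
$d$ is sufficiently large, and positive constants $c,c_1,\ldots$ depend
only on $\eta$.

\subsection{The digit sequence}
Fix an integer $\lambda$ with $e^{-\lambda}\le1-2\eta$, and put
\[
 M=4d^4,\qquad\ell=8d^3,\qquad\rho=1-\lambda/d^3,\qquad q=4d+4 .
\]
Take the following independent variables: $R_0$ uniform on
$\{0,\ldots,M-1\}$; $B_j\sim\operatorname{Bin}(d,1/2)$; $J_i$ uniform on
$\{0,\ldots,d\}$; and bits $E_i$ with $\E(-1)^{E_i}=\rho$. Define
\[
 R_j=R_0+B_1+\cdots+B_j,\qquad W_i=B_{2i-1}+B_{2i},\qquad
 \kappa_i=\lfloor R_{2i}/M\rfloor-\lfloor R_{2i-2}/M\rfloor .
\]
Step $i$ thus consists of two half-steps, and $\kappa_i\in\{0,1\}$ is its
carry. With $s_0=0$, set
\[
 C_i=W_i+s_{J_i}+E_i\bmod2,\qquad
 G_i=4J_i+2C_i+\kappa_i\in\{0,\ldots,q-1\}.
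\]
Call this law $\mathbb P_s$. Under the null law $\mathbb P_*$, the $C_i$
are instead fair bits independent of everything else. Under both laws
$(G_i)$ is stationary, because $R_{2i}\bmod M$ is uniform and independent
of later steps. The digit $G_i$ determines $(J_i,C_i,\kappa_i)$.

\subsection{Simulation from parity samples}
\begin{lemma}[Parities given a sum]\label{lem:smooth}
Let $t\ge2$ and $p_t(\sigma)=\Pr(B_1+\cdots+B_t=\sigma)>0$. Given that the
sum is $\sigma$, the vector $(B_j\bmod2)_{j\le t}$ is within total variation
distance $t^{2-d/2}/p_t(\sigma)$ of the uniform law on vectors of total
parity $\sigma\bmod2$.
\end{lemma}
\begin{proof}
The two laws on $\F_2^t$ have the same Fourier coefficients at the empty
set and the full set. The other coefficients of the uniform law vanish.
For a set of size $0<a<t$, the coefficient of the conditional law is
\[
 \frac1{p_t(\sigma)}\,[z^\sigma]
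 \Bigl(\frac{1-z}2\Bigr)^{da}\Bigl(\frac{1+z}2\Bigr)^{d(t-a)} .
\]
On $|z|=1$, put $x=|1-z|^2/4$. The polynomial has modulus
$(x^a(1-x)^{t-a})^{d/2}\le\binom ta^{-d/2}$, which also bounds its
coefficients. The distance is at most the sum of the absolute differences
of the Fourier coefficients, and
$\sum_{a=1}^{t-1}\binom ta^{1-d/2}\le t^{2-d/2}$.
\end{proof}

\begin{lemma}[Simulation]\label{lem:simulate}
For $N\ge\ell$, a randomized algorithm running in time $N^{O(1)}$ turns $2N$
samples into $N$ digits. For every secret $s$, its output on samples with
secret $s$ is within total variation distance $N2^{-d/2}$ of $G_1^N$ under
$\mathbb P_s$. On null samples the same holds with $\mathbb P_*$.
\end{lemma}
\begin{proof}
\emph{Runs and groups.} Call half-step $j$ a crossing if
$\lfloor R_j/M\rfloor>\lfloor R_{j-1}/M\rfloor$. The \emph{skeleton}
consists of the crossing indices $j$ and the values $R_{j-1},R_j$ at each
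of them. It determines all carries. A \emph{run} is the set of half-steps
strictly between two consecutive crossings. Its sum is at least $M-2d$, so
its length is at least $2d^3$.

Since $R_j$ is nondecreasing, the two ends of a run already rule out a
crossing inside it. Given the skeleton, the runs are therefore independent,
and each is a sequence of binomial variables conditioned only on its sum.
By the strong Markov property at the preceding crossing, the $r$th run has
length $t$ and sum $\sigma$ with probability at most $p_t(\sigma)$.
Replace the parities in this run by uniform bits with the same total
parity, leaving the skeleton unchanged. By Lemma~\ref{lem:smooth}, the
joint law of the skeleton and all parities changes in total variation by at most
\begin{equation}
 \sum_{t\ge2d^3}(dt+1)\,t^{2-d/2}\le2^{-d}.              \label{eq:replace}
\end{equation}
Make this replacement in the first $2N$ runs.

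The \emph{group} of a run is the set of steps having at least one half in
it. A step contains at most one crossing, and two adjacent half-steps that
are not crossings cannot lie in different runs. Thus the groups are
disjoint and cover every step after the one containing the first crossing.
Each group has $k\ge d^3$ steps.

After the replacement, the parities of the $W_i$ in a group are uniform
subject to a total $w$ determined by the skeleton. This includes steps that
contain a crossing, because the other half of such a step lies in the run.
Let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis of $\F_2^d$ and
$\mathbf e_0=0$. Given the skeleton and the labels $J_i$, the bits $C_i$ in
the group are consequently uniform subject to
\begin{equation}
 \sum_iC_i=w+\langle a,s\rangle+e\pmod2,\qquad a=\sum_i\mathbf e_{J_i},
                                                        \label{eq:group}
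\end{equation}
where $e$ is an independent bit with $\E(-1)^e=\rho^k\le1-2\eta$.
Different groups are conditionally independent. The vector $a$ has Fourier
coefficient $(1-2u/(d+1))^k$ at each character of weight $u$. For
$1\le u\le d$ this has modulus at most $e^{-d^2}$. So $a$ is within
$2^de^{-d^2}$ of uniform.

\emph{The algorithm.} Draw $R_0$ and the half-steps of $N+2\ell$ steps.
The output will be the digits of steps $\ell+1,\ldots,\ell+N$, whose true
law is that of $G_1^N$ by stationarity. The sum over $\ell$ steps has law
$\operatorname{Bin}(4M,1/2)$. By Hoeffding's inequality, the first $\ell$
steps and the last $\ell$ steps both contain a crossing, except with
probability $2e^{-M/2}$. In the exceptional case output arbitrary digits.
Otherwise the output steps belong to groups of completed runs, all among
the first $2N$. Treat each of these groups as follows.
\begin{enumerate}
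\item Take a fresh sample $(a,b)$.
\item Draw $k$ independent uniform labels conditioned on
 $\sum_i\mathbf e_{J_i}=a$.
\item Flip $b$ with probability $\frac12\bigl(1-\rho^k/(1-2\eta)\bigr)$,
 and call the result $b'$.
\item Draw the $C_i$ uniformly subject to $\sum_iC_i=w+b'\pmod2$.
\end{enumerate}
Item~2 takes polynomial time. The probability that $j$ labels sum to a
given vector depends only on $j$ and its Hamming weight. These $O(kd)$
rational numbers obey a one-step recursion, and they let us draw the labels
one after another.

On samples with secret $s$, the procedure realizes \eqref{eq:group} with
$a$ exactly uniform. On null samples $b'$ is an independent fair bit, so
all the $C_i$ are independent and fair. In either case the error is at most
$2N(2^{-d}+2^de^{-d^2})+2e^{-M/2}$. Implementing the random choices with
polynomially many fair bits adds at most $2^{-d}$.
\end{proof}

\subsection{An entropy deficit}
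We write $H_s$ and $H_*$ for entropies under the two laws.
\begin{lemma}\label{lem:deficit}
For every $s$ and every $r\ge0$,
\[
 H_*(G_1^r)-H_s(G_1^r)\ge c_1d^{-10}\lfloor r/(\ell+1)\rfloor .
\]
\end{lemma}
\begin{proof}
The labels and carries have the same joint law under $\mathbb P_s$ and
$\mathbb P_*$. The left side therefore equals
$r\log2-H_s(C_1^r\mid J_1^r,\kappa_1^r)$, which is also the divergence
$\KL(\mathbb P_s\|\mathbb P_*)$ on $G_1^r$. By stationarity and
subadditivity of conditional entropy, it suffices to treat one block of
$\ell+1$ steps. Number them $0,\ldots,\ell$, with $R_0$ the residue modulo
$M$ after step $0$. Let $\tau$ be the first $i\ge1$ with $\kappa_i=1$, and put
\[
 Z=\kappa_0\ind\{\tau\le\ell\}\,\rho^{\ell-\tau}
       (-1)^{\sum_{i=1}^\tau(C_i+s_{J_i})}.
\]
This is a function of the digits in the block, $|Z|\le1$, and $\E_*Z=0$.
Averaging over the $E_i$ gives
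\[
 \E_sZ=\rho^\ell\,\E\bigl[\kappa_0\ind\{\tau\le\ell\}
                           (-1)^{W_1+\cdots+W_\tau}\bigr].
\]
We have $\Pr(\kappa_0=1,R_0=o)=\Pr(W_1>o)/M$. Summing over $o$ yields
\begin{equation}
 \E\kappa_0=\frac dM,\qquad
 \E\bigl[\kappa_0(-1)^{R_0}\bigr]=\frac{\Pr(W_1\text{ is odd})}M=\frac1{2M}.
                                                       \label{eq:overshoot}
\end{equation}

Condition on $\kappa_0=1$ and $R_0=o$, so that $o<2d$. Regard each later
$W_i$ as the number of heads in $2d$ fair tosses. Let $\zeta$ be the index
of the toss giving the $(M-o)$th head. Then $\tau=\lceil\zeta/(2d)\rceil$.
If any toss remains in step $\tau$ after toss $\zeta$, the parity of
$W_1+\cdots+W_\tau$ is fair. Otherwise this sum is $M-o$. As $M$ is even,
\[
 \E\bigl[\ind\{\tau\le\ell\}(-1)^{W_1+\cdots+W_\tau}
         \bigm|\kappa_0=1,R_0=o\bigr]
 =(-1)^o\Pr(2d\text{ divides }\zeta,\ \zeta\le4M).
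\]
The variable $\zeta$ is a sum of $M-o\ge M/2$ independent geometric
variables. Each has a characteristic function of squared modulus
$(1+8\sin^2(\omega/2))^{-1}$. At $\omega=\pi a/d$, $1\le a<2d$, this is at
most $(1+8/d^2)^{-1}$. Fourier inversion modulo $2d$ and the bound
$\Pr(\zeta>4M)\le e^{-M/2}$ show that the last probability differs from
$1/(2d)$ by at most $(1+8/d^2)^{-M/4}+e^{-M/2}\le e^{-d^2}$.
With \eqref{eq:overshoot} and $\rho^\ell\to e^{-8\lambda}$, we obtain
\[
 \E_sZ\ge\rho^\ell\Bigl(\frac1{4dM}-\frac dMe^{-d^2}\Bigr)\ge cd^{-5}.
\]
By Pinsker's inequality, the divergence on the block is at least
$(\E_sZ)^2/2$.
\end{proof}

\subsection{Gaps between one and four}
Put $p=d^{-15}$. Let $\mu_s$ be the law of
\begin{equation}
 T=\begin{cases}
 2-1/q&\text{with probability }1-p\quad\text{(a short gap)},\\
 3+(4J_1+2C_1+W_1/M)/q&\text{with probability }p\quad\text{(a marked gap)},
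 \end{cases}                                              \label{eq:hardlaw}
\end{equation}
where $(J_1,C_1,W_1)$ is drawn from $\mathbb P_s$. Define $\mu_*$ in the
same way from $\mathbb P_*$. Let $P_s$ and $P_*$ be the binned processes.
They belong to $\B_{[1,4]}\cap\B_{qM}$. Their gap laws have the same mean
$m\in[1,4]$, because $C_1$ is a fair bit under both laws.

Condition on $X_0=1$, and let $Y_1,Y_2,\ldots$ be the observed lengths of
the following gaps. Write a site of the lattice for $\B_{qM}$ as $My+R$,
with $0\le R<M$. Its bin is determined by $\lfloor y/q\rfloor$. For the
event in bin $0$, the coarse phase $y\bmod q$ and the residue $R$ are
independent and uniform. A short gap fixes $R$ and adds $2q-1$ to $y$.
The $i$th marked gap adds $W_i$ to $R$ modulo $M$, and adds
\[
 3q+4J_i+2C_i+\kappa_i=3q+G_i
\]
to $y$. Hence $Y$ is a fixed, efficiently computable function of three
independent objects: the initial coarse phase, the Bernoulli$(p)$
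indicators $\xi_1,\xi_2,\ldots$ of marked gaps, and the digit sequence $G$.

\begin{lemma}\label{lem:rate}
For every $s$, the entropy rates satisfy $h(P_*)-h(P_s)\ge c_2d^{-28}$.
\end{lemma}
\begin{proof}
Let $\nu=\xi_1+\cdots+\xi_r$. Short gaps have observed length $1$ or $2$,
and marked gaps have observed length $3$ or $4$. So $Y_1^r$ determines
$\xi_1^r$, and
\begin{align*}
 H_s(Y_1^r)&\le\log q+H(\xi_1^r)+H_s(G_1^\nu\mid\xi_1^r),\\
 H_*(Y_1^r)&\ge H(\xi_1^r)+H_*(G_1^\nu\mid\xi_1^r)-H_*(G_1^\nu\mid Y_1^r).
\end{align*}
Suppose a marked gap has $q$ short gaps on each side within the first $r$
gaps. By \eqref{eq:vernier}, $Y_1^r$ reveals the coarse phase at both of
its ends. Their difference modulo $q$ is its digit. The expected number of
other marked gaps is at most $2q+2qp^2r$. Thus
$H_*(G_1^\nu\mid Y_1^r)\le(2q+2qp^2r)\log q$. Apply
Lemma~\ref{lem:deficit} conditionally on $\xi_1^r$, divide by $r$, and let
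$r\to\infty$. The entropy rate of $Y$ under the null law exceeds that
under $s$ by at least
\[
 \frac{c_1p\,d^{-10}}{\ell+1}-2qp^2\log q\ge cd^{-28}.
\]
Abramov's formula for induced transformations \cite{abr59} states here that
the entropy rate of $X$ is $\Pr(X_0=1)$ times that of its return-time
sequence $Y$. Since $\Pr(X_0=1)=1/m\ge1/4$, the lemma follows.
\end{proof}

\subsection{From a predictor to a distinguisher}
The following reduction is unconditional.
\begin{proposition}\label{prop:distinguish}
Let $d^{29}\le n\le2^{d/4}$. Suppose that a randomized circuit of size $S$
computes a predictor with ${\cal L}_n(P_s,f_n)\le c_2d^{-28}/4$ for every
$s\in\F_2^d$. Then a randomized circuit of size $(S+n)^{O(1)}$ has LPN
advantage at least $c_3d^{-29}$.
\end{proposition}
\begin{proof}
Put $N=n+1$ and $\Delta=c_2d^{-28}$. Define the clipped loss
\[
 \phi(x_1^N)=-\log\Bigl[\Bigl(1-\frac1N\Bigr)f_n(x_N\mid x_1^n)
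                          +\frac1{2N}\Bigr]\in[0,\log(2N)].
\]
Cross entropy is at least conditional entropy, so $\E_{P_*}\phi\ge h(P_*)$.
By Lemma~\ref{lem:memory} and $n\ge d^{29}$,
\[
 \E_{P_s}\phi\le h(P_s)+\frac\Delta4+\frac{\Lambda_N+2}N
             \le h(P_s)+\frac\Delta2 .
\]
Lemma~\ref{lem:rate} now gives $\E_{P_*}\phi-\E_{P_s}\phi\ge\Delta/2$
for every $s$.

Let $O$ be uniform on $\{1,2,3,4\}$ and independent of $Y$. Let
$x(O,Y)\in\{0,1\}^N$ have its ones at $O,\,O+Y_2,\,O+Y_2+Y_3,\ldots$.
Decompose the stationary process according to its last one at a
nonpositive time. Each time carries a one with probability $1/m$, so under
either law
\[
 \E\phi(X_1^N)=\frac4m\,\E\bigl[\ind\{O\le Y_1\}\,\phi(x(O,Y))\bigr].
\]
The right side depends only on $Y_1^N$, which requires at most $N$ digits.

The distinguisher obtains these digits from Lemma~\ref{lem:simulate}.
It draws the initial coarse phase, the indicators $\xi_i$, and $O$ itself.
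It then accepts with probability
$\ind\{O\le Y_1\}\phi(x(O,Y))/\log(2N)$, computed to within $2^{-d}$.
For every $s$, its acceptance probability on null samples exceeds that on
samples with secret $s$ by at least
\[
 \frac\Delta{8\log(2N)}-2N2^{-d/2}-2^{1-d}\ge c_3d^{-29}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(a) and (b)]
For (a), assume $\varepsilon\le1$ and take
$d=\lfloor n^{\varepsilon/29}\rfloor$. For large $n$ we have
$d^{29}\le n\le2^{d/4}$ and $n^{-\varepsilon}\le c_2d^{-28}/4$.
Suppose that the worst-case risk is below $n^{-\varepsilon}$ for infinitely
many $n$. Proposition~\ref{prop:distinguish} gives circuits of size
$n^{O(1)}=d^{O(1)}$ with advantage at least $c_3d^{-29}$ for infinitely
many $d$. This contradicts polynomial LPN.

For (b), take $d=\lceil(\log n)^{2/\gamma}\rceil$. The range condition
again holds for large $n$, and $(\log n)^{-57/\gamma}\le c_2d^{-28}/4$.
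The circuits now have size $n^{O(1)}\le2^{d^\gamma}$, and the same argument
applies.
\end{proof}

\section{Prior work and scope}
\subsection{Renewal codes}
The type-uniform code is classical \cite{cs96}, and Flajolet and
Szpankowski \cite{fs02} found the leading constant of the pointwise minimax
redundancy for integer gaps. Lemma~\ref{lem:types} applies the same type
argument to a nonuniform grid. The additional ingredients are the variance
bound \eqref{eq:round} and the correction code. Csisz\'ar and Shields also
obtained the order $n^{2/3}$ for a different class, in which integer gaps
form a first-order Markov chain. In Theorem~\ref{thm:rate} the gaps are
independent, and all dependence between their observed lengths comes from
binning. Marzen, DeWeese, and Crutchfield \cite{mdc15} study how information
measures of a given renewal process scale with the time resolution. The
present problem fixes the resolution and leaves the law unknown.

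Chen and Ma \cite{cm26} compute the prefix marginals of the type-uniform
code on $\B_1$ in polynomial time. By Lemma~\ref{lem:reduction} and
Theorem~\ref{thm:hard}(a), polynomial LPN excludes any counterpart on
$\B_{[1,4]}$: no family of codes with prefix marginals exactly computable
in polynomial time has redundancy $O(N^{1-\varepsilon})$ there.
Suffix averaging itself is taken from \cite{hjana23,hjw24}.

\subsection{Parity reductions}
Noisy parity has been used to prove hardness for probabilistic automata
\cite{kmrrss94}, for learning hidden Markov models \cite{mr06}, and for
predicting them \cite{sklv18,hjw24}. The closest statement is
\cite[Theorem 3]{hjw24}, which concerns general hidden Markov models with a
growing number of states. We borrow from these works the idea of storing a
running parity in a hidden state.

A general hidden Markov model can also count steps, and so release its
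parity only after a whole sample has been written. Independent gaps cannot
follow such a schedule. If one kind of gap simply displayed the hidden
parity, two such gaps would often enclose a single label and disclose its
secret bit. In our construction the slow drift of the residue supplies the
counter. The residue affects the carries only when it completes a turn,
and each turn takes at least $d^3$ labels. Lemma~\ref{lem:smooth}, an
elementary relative of Gaussian smoothing on lattices \cite{mr07}, shows
that only their total parity survives.

\subsection{Limits of the statements}
The redundancy bound is in expectation; we prove no pointwise bound on
$\B$. The laws giving the $n^{-1/3}$ lower bound have gaps of length about
$n^{1/3}$. For $\B_{[1,4]}$ we show that the minimax risk is $O(n^{-1/3})$,
but do not determine its order. Both lower bounds use atomic laws, so they
do not address classes with a fixed bound on the gap density. The two powers
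of $\log n$ in Theorem~\ref{thm:hard}(b) and (c) do not match.

\end{document}
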